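# A Short Proof of the Constant-Gap Theorem for the Gaussian Interference Channel with a Weak Broadcasting Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the real two-user Gaussian interference channel with a relay that listens in band and reaches the receivers over digital links. Suppose that each transmitter's power gain to the relay is at most $\rho$ times its power gain to the unintended receiver. Zhou and Yu showed that Han–Kobayashi coding with generalized hash-and-forward (GHF) then achieves the capacity region to within a number of bits that depends only on $\rho$. This paper gives a short, self-contained proof. Every reliable code is shown to have its own private and common rates, which obey the decoding constraints of the scheme up to a constant. The constant is bounded by one $2\times2$ determinant. The argument recovers the gap of Zhou and Yu at their quantization level, and gives the slightly smaller gap $\frac12\log(4+\rho)$ when the relay quantizes at the noise level.

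**Index Terms.** Approximate capacity, generalized hash-and-forward, interference channel, rate splitting, relay channel.

## I. Introduction

A relay that overhears two interfering transmissions can help both receivers with one description of what it hears. Zhou and Yu [1] showed that this is nearly optimal in the *weak-relay regime*

$$g_1^2\le\rho\,h_{12}^2,\qquad g_2^2\le\rho\,h_{21}^2. \tag{1}$$

Here $g_i$ is the gain from transmitter $i$ to the relay, $h_{ij}$ is its gain to receiver $j$, and $0\le\rho<\infty$. Their main result [1, Theorem 3] is that GHF with quantization level $q^*$ comes within $\delta^*$ bits per user of an explicit outer bound on the capacity region, where

$$q^*=\frac{\sqrt{\rho^2+16\rho+16}-\rho}{4},\qquad \delta^*=\frac12\log\left(2+\frac{\rho+\sqrt{\rho^2+16\rho+16}}{2}\right). \tag{2}$$

The proof in [1] takes place in the $(R_1,R_2)$ plane. Its outer bound has twenty-six inequalities, most of them imported from converses for single-antenna and multiple-antenna interference channels. Its inner bound uses an error analysis from [2], followed by Fourier–Motzkin elimination. The two lists are then matched case by case through nine mutual-information estimates. The goal of this paper is to avoid this work by comparing the bounds before the private and common rates are eliminated.

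### A. Related Work

The coding strategy is that of [1]. It combines the rate splitting of Han and Kobayashi [3] with the power allocation of Etkin, Tse and Wang [4]. The four decoding constraints per receiver, and the seven-inequality region in the Appendix, have the form found by Chong, Motani, Garg and El Gamal [5]. Hash-and-forward is studied in [6], and GHF for a shared relay link in [2].

On the converse side, the use of the interfering signal as side information goes back to El Gamal and Costa [7], and to [4] for Gaussian channels. Telatar and Tse [8] used a conditionally independent copy of that signal, as this paper does. Bassi, Piantanida and Yang [9] extended their method to a relay that hears only one transmitter. Kang, Lee, Chung and Suh [10] solved a deterministic channel with a shared relay link, and their intermediate inequalities are deterministic counterparts of Theorem 1 below. These converses add inequalities together so that the multi-letter terms cancel. Here those terms are kept and used as the common rates.

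The closest precedent for that step is due to Bresler and Tse [11, Lemmas 2 and 3]. They extract private and common rates from an arbitrary code for the linear deterministic interference channel. Their model has no relay, and their passage to the Gaussian channel costs 42 bits per user.

Finally, the quantizer below is a Poisson point process. Random quantizers go back to Zador [12], and Poisson codebooks appear in [13], [14]. The decoder is a threshold test in the manner of Shannon [15].

### B. Main Contributions

*1) A Converse in Rate-Split Form:* The common rate of a code is defined as the information that it leaks through its interfering link. One application of the chain rule then gives all the constraints of the outer bound. No earlier capacity bound is invoked.

*2) One Estimate for the Gap:* Under (1), for any quantization level $q\ge1$, the loss in every constraint at a receiver is bounded by the same determinant. This yields the gap $\frac12\log(2+2q+\rho)$, which equals $\delta^*$ at $q=q^*$.

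*3) A Direct Error Analysis:* The error of the Poisson quantizer is exactly independent of its input. The analysis of GHF therefore needs no Markov lemma and no discretization, and it is given in full.

### C. Organization of This Paper

Section II proves the constant gap to capacity, for independent and for degraded relay links. Section III treats a single relay link, and Section IV concludes. The Appendix translates the result into the explicit inequalities of [1]; the gap to capacity does not depend on it.

## II. Gaussian Relay-Interference Channel: General Case

### A. Channel Model and Definitions

Throughout, $\{i,j\}=\{1,2\}$, logarithms are to base 2, and boldface denotes vectors of length $n$. The real-valued channel is

$$Y_i=h_{1i}X_1+h_{2i}X_2+Z_i,\qquad Y_R=g_1X_1+g_2X_2+Z_R,$$

with independent $\mathcal N(0,1)$ noises. The messages $M_1,M_2$ are independent and uniform. Transmitter $i$ maps $M_i$ to $\mathbf X_i$, with $\mathbb E\|\mathbf X_i\|^2\le n$. The relay sends receiver $i$ a function $V_i$ of $\mathbf Y_R$ that takes at most $2^{n\mathsf C_i}$ values. Receiver $i$ decodes $M_i$ from $O_i=(\mathbf Y_i,V_i)$.

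A pair $(R_1,R_2)$ is *achievable* if there are arbitrarily long codes with rates arbitrarily close to it and arbitrarily small average error probability. The achievable pairs form the capacity region.

A *split* of $(R_1,R_2)$ is a choice of private rates $S_i\ge0$ and common rates $T_i\ge0$ with $S_i+T_i=R_i$. For $A\subseteq\{1,2\}$, put

$$r_i(A)=S_i+\sum_{k\in A}T_k .$$

The *own part* of $r_i(A)$ is $R_i$ if $i\in A$, and $S_i$ otherwise. Call $(i,A)$ *active* if this own part is positive.

For independent inputs with variances $v=(v_1,v_2)$, the covariance matrix of $(Y_i,Y_R)$ is

$$K_i(v)=I+H_i\,\mathrm{diag}(v)\,H_i^{\mathsf T},\qquad H_i=\begin{pmatrix}h_{1i}&h_{2i}\\ g_1&g_2\end{pmatrix}.$$

Define the cut-set function

$$f_i(v)=\min\left\{\tfrac12\log[K_i(v)]_{11}+\mathsf C_i,\ \ \tfrac12\log\det K_i(v)\right\}. \tag{3}$$

Both terms of the minimum are concave and nondecreasing in $v$.

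### B. Outer Bound and Achievable Rate Region

The two bounds in this subsection hold for all channel gains. Let $F_i(A)=f_i(v)$, where

$$v_i=\begin{cases}1,&i\in A,\\ 1/(1+h_{ij}^2),&i\notin A,\end{cases}\qquad v_j=\begin{cases}1,&j\in A,\\ 0,&j\notin A.\end{cases} \tag{4}$$

**Theorem 1 (Outer Bound).** *Every achievable pair has a split such that $r_i(A)\le F_i(A)$ for all $i$ and $A$.*

*Proof.* Take a sequence of codes with $n\to\infty$, rates tending to the pair, and vanishing error probability. Let $\mathbf B_i=h_{ij}\mathbf X_i+\tilde{\mathbf Z}_i$, where the $\tilde{\mathbf Z}_i$ are new independent standard Gaussian vectors. Split the rates of each code by

$$nT_i=I(M_i;\mathbf B_i),\qquad nS_i=H(M_i\mid\mathbf B_i).$$

By symmetry, it suffices to consider receiver 1. Fix $A$. Let the side information $Q$ contain $\mathbf B_1$ if $1\notin A$, contain $M_2$ if $2\notin A$, and contain nothing else. The chain rule gives

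$$I(M_1,M_2;O_1\mid Q)=I(M_1;O_1\mid Q)+I(M_2;O_1\mid M_1,Q). \tag{5}$$

By Fano's inequality, the first term on the right is at least $H(M_1\mid Q)-o(n)$. Moreover, $H(M_1\mid Q)$ is $n$ times the own part of $r_1(A)$. The second term is nonnegative, and if $2\in A$ it is at least

$$I(M_2;\mathbf Y_1\mid M_1,Q)=I(M_2;h_{21}\mathbf X_2+\mathbf Z_1)=nT_2 .$$

Hence (5) is at least $nr_1(A)-o(n)$.

Since $V_1$ is a function of $\mathbf Y_R$ with entropy at most $n\mathsf C_1$, the quantity (5) is at most

$$\min\{h(\mathbf Y_1\mid Q)-h(\mathbf Z_1)+n\mathsf C_1,\ \ h(\mathbf Y_1,\mathbf Y_R\mid Q)-h(\mathbf Z_1,\mathbf Z_R)\}. \tag{6}$$

Subtract from each input an estimate computed from $Q$, leaving a residual $\mathbf E_k$. Take $\mathbf E_k=\mathbf X_k$ for $k\in A$, and $\mathbf E_2=\mathbf 0$ if $2\notin A$. If $1\notin A$, take

$$\mathbf E_1=\mathbf X_1-\frac{h_{12}\mathbf B_1}{1+h_{12}^2}=\frac{\mathbf X_1-h_{12}\tilde{\mathbf Z}_1}{1+h_{12}^2}.$$

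The residuals are independent of each other and of the channel noises. They satisfy $\mathbb E\|\mathbf E_k\|^2\le nv_k$, with $v$ as in (4).

Replacing the inputs by the residuals does not change the conditional entropies in (6). After this replacement, drop the conditioning and apply the Gaussian maximum-entropy bound at each time. Concavity and monotonicity of the two terms in (3) show that (6) is at most $nf_1(v)$.

Thus $r_1(A)\le F_1(A)+o(1)$. The splits are bounded and do not depend on the receiver or on $A$, so any limit point of them proves the theorem. ∎

For the inner bound, fix $q>0$ and the private powers $P_i=1/\max\{1,h_{ij}^2\}$ of [4]. The *test distribution* is

$$X_i=W_i+U_i,\qquad \hat Y=Y_R+\eta,$$

where $W_i\sim\mathcal N(0,1-P_i)$, $U_i\sim\mathcal N(0,P_i)$, $\eta\sim\mathcal N(0,q)$ and the channel noises are all independent. Write $W_{A^c}=(W_k:k\notin A)$, and define

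$$G_i(A)=\min\left\{h(Y_i\mid W_{A^c})+h(\eta)+\mathsf C_i,\ \ h(Y_i,\hat Y\mid W_{A^c})\right\}-h(Y_i,\hat Y\mid X_i,W_j). \tag{7}$$

**Theorem 2 (Achievable Rate Region).** *Han–Kobayashi coding with GHF at quantization level $q$ achieves every pair that has a split with $r_i(A)\le G_i(A)$ for all active $(i,A)$.*

*Proof.* Multiplying the four rates by a factor slightly below one leaves the active set unchanged and makes the active constraints strict. By continuity, they stay strict when the $W_k$ and $U_k$ are scaled down slightly. We may therefore assume that $\mathbb EX_k^2<1$, and that $r_i(A)\le G_i(A)-2\epsilon$ for all active $(i,A)$ and some $\epsilon>0$.

*Encoding:* Draw independent words $\mathbf W_k(t)$ and $\mathbf U_k(t,s)$, for $1\le t\le\lceil2^{nT_k}\rceil$ and $1\le s\le\lceil2^{nS_k}\rceil$, with i.i.d. entries distributed as $W_k$ and $U_k$. Transmitter $k$ sends the message $(t,s)$ as $\mathbf X_k(t,s)=\mathbf W_k(t)+\mathbf U_k(t,s)$.

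The relay's codebook is an independent Poisson process $\Pi$ on $\mathbb R^n$ of constant intensity $\lambda$. Three standard properties are used [16]:

- The law of $\Pi$ is translation invariant.
- A set of volume $x$ contains no point of $\Pi$ with probability $e^{-\lambda x}$.
- For measurable $\varphi\ge0$, one has $\mathbb E\sum_{\mathbf z\in\Pi}\varphi(\mathbf z)=\lambda\int\varphi$.

Let $1/\lambda$ be the volume of a ball of radius $\sqrt{nq}$. By Stirling's formula, $\lambda=2^{-nh(\eta)+o(n)}$. Label each point of $\Pi$ with an independent string of fair bits. The relay finds the point $\hat{\mathbf Y}\in\Pi$ nearest to $\mathbf Y_R$, and $V_i$ consists of the first $\lfloor n\mathsf C_i\rfloor$ bits of its label.

*Decoding:* Let $p$ denote densities under $n$ independent copies of the test distribution. At receiver 1, a triple $(t_1,s_1,t_2)$ *passes with* $\mathbf z\in\Pi$ if the label of $\mathbf z$ begins with $V_1$ and

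$$p\big(\mathbf Y_1,\mathbf z\mid\mathbf X_1(t_1,s_1),\mathbf W_2(t_2)\big)\ge\gamma:=2^{-n(h(Y_1,\hat Y\mid X_1,W_2)+\epsilon)}. \tag{8}$$

The receiver outputs $(t_1,s_1)$ from the first passing triple, if there is one. Receiver 2 is symmetric.

*The transmitted triple:* By symmetry of the events below, assume that all transmitted indices equal 1. Let $\mathcal F$ consist of the four transmitted words $\mathbf W_k,\mathbf U_k$ and the three noise vectors. By translation invariance, $\boldsymbol\eta=\hat{\mathbf Y}-\mathbf Y_R$ is independent of $\mathcal F$. Also,

$$\Pr\{\|\boldsymbol\eta\|^2>nx\}=\exp\big(-(x/q)^{n/2}\big),$$

so $\|\boldsymbol\eta\|^2/n\to q$ in probability. For each vector $\mathbf N$ in $\mathcal F$, the variable $\langle\boldsymbol\eta,\mathbf N\rangle/n$ has, given $\boldsymbol\eta$, mean zero and variance at most $\|\boldsymbol\eta\|^2/n^2$. Together with the law of large numbers, this shows that the empirical second moments of these eight vectors converge in probability to those of the test distribution.

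For a Gaussian product density, $-\frac1n\log p$ is an affine function of those moments. Evaluated at the true vectors, it therefore converges in probability to the corresponding entropy. This applies to every conditional density below. In particular, the transmitted triple passes with $\hat{\mathbf Y}$ with probability tending to one.

*Wrong triples:* Give a triple with $(t_1,s_1)\ne(1,1)$ the type $A=\{k:t_k\ne1\}$. Then $(1,A)$ is active, since an index of rate zero takes only one value. There are at most $N=8\cdot2^{nr_1(A)}$ triples of type $A$.

For such a triple, the words $\mathbf U_1(t_1,s_1)$ and $\mathbf W_k(t_k)$, $k\in A$, are independent of $\mathcal F$, $\Pi$ and the labels. Averaging the left side of (8) over these words gives $p(\mathbf Y_1,\mathbf z\mid\mathbf W_{A^c})$. Condition on $\mathcal F$, $\Pi$ and the labels. By Markov's inequality and the union bound, some triple of type $A$ satisfies (8) at a given $\mathbf z$ with probability at most

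$$N\gamma^{-1}p(\mathbf Y_1,\mathbf z\mid\mathbf W_{A^c}). \tag{9}$$

At $\mathbf z=\hat{\mathbf Y}$, the second term of the minimum in (7) makes this at most $2^{-n(\epsilon-o(1))}$, where $o(1)$ tends to zero in probability.

Every other point of $\Pi$ has a matching label with probability $2^{-\lfloor n\mathsf C_1\rfloor}$. Average over the labels, sum (9) over all of $\Pi$, and then average over $\Pi$. Given $\mathcal F$, the probability that a triple of type $A$ passes with some $\mathbf z\ne\hat{\mathbf Y}$ is thus at most

$$N\gamma^{-1}2^{-\lfloor n\mathsf C_1\rfloor}\lambda\int p(\mathbf Y_1,\mathbf z\mid\mathbf W_{A^c})\,d\mathbf z=N\gamma^{-1}2^{-\lfloor n\mathsf C_1\rfloor}\lambda\,p(\mathbf Y_1\mid\mathbf W_{A^c}).$$

The first term of the minimum in (7) makes this at most $2^{-n(\epsilon-o(1))}$ as well.

Both conditional probabilities are bounded by one and tend to zero in probability, so their means tend to zero. Finally, let each transmitter send $\mathbf 0$ in place of any codeword of energy above $n$. Since $\mathbb EX_k^2<1$, this adds $o(1)$ to the error probability. Some realization of the codebooks and labels then gives the required code. ∎

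*Remark 1.* Either receiver may ignore the relay. Its function $G_i$ is then replaced by

$$G_i^0(A)=h(Y_i\mid W_{A^c})-h(Y_i\mid X_i,W_j).$$

To see this, delete $\mathbf z$, $\hat Y$ and the label condition from its test. The bound (9), with $\mathbf z$ deleted, then covers all wrong triples.

### C. Constant Gap in the Weak-Relay Regime

The two bounds constrain the same quantities $r_i(A)$, so they can be compared directly.

**Theorem 3 (Constant Gap in the Weak-Relay Regime).** *Assume (1). Let $q\ge1$ and $\delta=\frac12\log(2+2q+\rho)$.*

*(a) If $(R_1,R_2)$ lies in the outer bound of Theorem 1, and in particular if it lies in the capacity region, then the scheme of Theorem 2 achieves $((R_1-\delta)^+,(R_2-\delta)^+)$.*

*(b) The same conclusion holds if $(R_1,R_2)$ lies in the explicit outer bound of [1, Theorem 1], with one misprint corrected as in Appendix A. Moreover, $(R_1-\delta,R_2-\delta)$ then satisfies all seven upper constraints of the region in [1, Theorem 2], evaluated at the test distribution.*

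*Proof.* Given $W_{A^c}$, the inputs are independent, with variances $u_k=1$ for $k\in A$ and $u_k=P_k$ otherwise. These are at least the variances in (4). Since $q\ge1$, and since adding $\eta$ to $Y_R$ cannot lower the entropy, the minimum in (7) is at least

$$\log(2\pi e)+f_i(u)\ge\log(2\pi e)+F_i(A).$$

The entropy subtracted in (7) is

$$h(h_{ji}U_j+Z_i,\ g_jU_j+Z_R+\eta)=\log(2\pi e)+\tfrac12\log\big((1+q)(1+h_{ji}^2P_j)+g_j^2P_j\big).$$

Here $h_{ji}^2P_j\le1$, and hence $g_j^2P_j\le\rho$ by (1). Therefore

$$G_i(A)\ge F_i(A)-\delta\qquad\text{for all }i\text{ and }A. \tag{10}$$

Now take a split as in Theorem 1, and remove $\delta$ bits from each user, private bits first:

$$R_i'=(R_i-\delta)^+,\qquad S_i'=(S_i-\delta)^+,\qquad T_i'=R_i'-S_i'\in[0,T_i].$$

If $(i,A)$ is active for the new split, its own part is still positive, so that part has fallen by exactly $\delta$. The other user's common rate has not risen. Hence

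$$r_i'(A)\le r_i(A)-\delta\le F_i(A)-\delta\le G_i(A),$$

and Theorem 2 proves (a). Part (b) is read off from (10) in the Appendix. ∎

Since $\rho^2+16\rho+16\ge(\rho+4)^2$, the level in (2) satisfies $q^*\ge1$. Substituting $q=q^*$ gives $\delta=\delta^*$. This is [1, Theorem 3], with the same power split, quantization level and gap.

The choice $q=1$ gives

$$\delta=\tfrac12\log(4+\rho),$$

which is smaller than $\delta^*$ for every $\rho>0$. At $\rho=1$, the gap falls from $1.2128$ to $1.1610$ bits.

### D. Gaussian Relay-Interference Channel with a Broadcasting Relay

**Corollary 1.** *Let $\mathsf C_1\le\mathsf C_2$. Theorem 3 remains true when $V_1$ is required to be a function of $V_2$.*

*Proof.* The requirement can only shrink the capacity region. The codes of Theorem 2 already meet it, because $V_1$ is a prefix of $V_2$. ∎

This is the incremental-relaying result [1, Corollary 1].

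## III. Gaussian Relay-Interference Channel with a Single Digital Link

When only receiver 1 hears the relay, half of (1) can be dropped, as in [1, Theorem 4].

**Theorem 4.** *Let $\mathsf C_2=0$, $g_2^2\le\rho h_{21}^2$, $q\ge1$ and $\delta=\frac12\log(2+2q+\rho)$. For every $(R_1,R_2)$ in the outer bound of Theorem 1, the pair $((R_1-\delta)^+,(R_2-\frac12)^+)$ is achievable.*

*Proof.* The proof of (10) for $i=1$ uses only the assumed half of (1). Let receiver 2 ignore the relay, as in Remark 1. With $u$ as before, and since $\mathsf C_2=0$,

$$G_2^0(A)=\tfrac12\log[K_2(u)]_{11}-\tfrac12\log(1+h_{12}^2P_1)\ge F_2(A)-\tfrac12 .$$

Now remove $\delta$ bits from user 1 and $\frac12$ bit from user 2, private bits first, and argue as in Theorem 3. ∎

## IV. Conclusion

In the weak-relay regime, every reliable code determines a rate split that Han–Kobayashi coding with GHF supports after a constant reduction. This gives the theorem of Zhou and Yu from one chain rule, one random-coding argument and one determinant. The weak-relay condition enters only through the bound $g_j^2P_j\le\rho$ on the private power received at the relay. The argument does not give a gap independent of $\rho$.

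## Appendix

### A. The Explicit Regions of [1]

For set functions $\psi=(\psi_1,\psi_2)$, write

$$a_i=\psi_i(\emptyset),\quad d_i=\psi_i(\{i\}),\quad e_i=\psi_i(\{j\}),\quad b_i=\psi_i(\{1,2\}).$$

Let $\mathcal P(\psi)$ be the set of real pairs satisfying the seven inequalities

$$R_i\le d_i,\quad R_1+R_2\le a_i+b_j,\quad R_1+R_2\le e_1+e_2,\quad 2R_i+R_j\le a_i+b_i+e_j\qquad(i=1,2). \tag{11}$$

In each inequality, the number of terms on the right equals the sum of the coefficients on the left. Under the hypotheses of Theorem 3, (10) therefore gives

$$\mathcal P(F)-(\delta,\delta)\subseteq\mathcal P(G). \tag{12}$$

It remains to match notation with [1], whose equation numbers are those of the arXiv version.

*The achievable region.* Put $\xi_i=I(Y_R;\hat Y\mid Y_i,X_i,W_j)=h(\hat Y\mid Y_i,X_i,W_j)-h(\eta)$. Then (7) reads

$$G_i(A)=\min\{I(X_i,W_j;Y_i\mid W_{A^c})+\mathsf C_i-\xi_i,\ \ I(X_i,W_j;Y_i,\hat Y\mid W_{A^c})\}.$$

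Let $G_i^*\ge G_i$ be the same expression with $(\mathsf C_i-\xi_i)^+$ in place of $\mathsf C_i-\xi_i$. At the test distribution, the region [1, (29)–(35)] is by definition the nonnegative part of $\mathcal P(G^*)$, and $\mathcal P(G^*)\supseteq\mathcal P(G)$.

*The outer bound.* The bound $\overline{\mathcal C}$ of [1, Theorem 1] is obtained from (11), with $\psi=F$, by writing out the minima. Here

$$\det K_1(v)=1+(h_{11}^2+g_1^2)v_1+(h_{21}^2+g_2^2)v_2+(h_{11}g_2-h_{21}g_1)^2v_1v_2,$$

and the last coefficient is written $\phi_1^2\,\mathsf{SNR}_1\mathsf{SNR}_{r2}$ in [1]. The constraints $R_i\le d_i$ are [1, (7), (8)]. The others are those in the table, together with the last row with the users exchanged. The letters L and D record, for each summand in order, whether the link term or the determinant term of (3) is taken.

| Right side | Inequalities of [1] |
|---|---|
| $a_1+b_2$ | LL (9), LD (12)†, DL (16), DD (18)† |
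| $b_1+a_2$ | LL (10), LD (13), DL (15)†, DD (19)† |
| $e_1+e_2$ | LL (11), LD (14)†, DL (17)†, DD (20)† |
| $a_1+b_1+e_2$ | LLL (21), DDD (22)†, DLD (23), DDL (24)†, LLD (25)†, DLL (26) |

The last $\mathsf{SNR}_2$ in [1, (24)] is a misprint for $\mathsf{SNR}_{r2}$, which is the form used in [1, Appendix C]. A dagger means that, for one or both users, the variance $1/(1+h_{ij}^2)$ is lowered to $1/(1+h_{ij}^2+g_i^2)$. This only tightens the inequality.

The choices LDL and LDD are absent, but they follow from DLL and DLD. Indeed, the D term minus the L term equals $\frac12\log\min_c\mathrm{Var}(Y_R-cY_i)-\mathsf C_i$. This is nondecreasing in $v$, so it is at least as large for $b_i$ as for $a_i$.

Hence $\overline{\mathcal C}\subseteq\mathcal P(F)$, and (12) proves the second assertion of Theorem 3(b). The first follows from (12), Theorem 2, and the lemma below with $\psi=G$.

### B. Validity of the Explicit Regions

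The following is a version of the compact description in [5].

**Lemma 1.** *Let $\psi_1,\psi_2$ be nondecreasing under inclusion, and let $(R_1,R_2)\in\mathcal P(\psi)$. Then $(R_1^+,R_2^+)$ has a split with $r_i(A)\le\psi_i(A)$ for all active $(i,A)$.*

*Proof.* Put $\tau_i=\max\{0,\ R_i-a_i,\ R_1+R_2-a_j-e_i\}$. Substituting each of the three candidates for $\tau_j$, and using (11), $d_i\le b_i$ and $a_i\le e_i$, gives

$$R_i+\tau_j\le b_i,\qquad R_i+\tau_j-e_i\le\tau_i .$$

Take $T_i=\min\{\tau_i,R_i^+\}$, and let $(i,A)$ be active, so that $R_i>0$. If $i\in A$, the required inequality is $R_i\le d_i$ or $R_i+T_j\le b_i$, and both hold. If $i\notin A$, then $S_i>0$, so $T_i=\tau_i$. Then $S_i=R_i-\tau_i\le a_i$ and $S_i+T_j\le e_i$. ∎

The functions $G_i$ and $G_i^0$ are nondecreasing in $A$, because conditioning reduces entropy. Moreover, $G_i^*=G_i$ if $\mathsf C_i\ge\xi_i$, and $G_i^*=G_i^0$ otherwise. Lemma 1, Theorem 2 and Remark 1 therefore show that the whole region of [1, Theorem 2] at the test distribution is achievable. That theorem also covers other distributions, which play no part in the gap result and are not treated here.

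The proof of Theorem 1 likewise shows that $\overline{\mathcal C}$ is an outer bound. The left sides of (11) are

$$r_i(\{i\}),\qquad r_i(\emptyset)+r_j(\{1,2\}),\qquad r_1(\{2\})+r_2(\{1\}),\qquad r_i(\emptyset)+r_i(\{1,2\})+r_j(\{i\}),$$

so Theorem 1 gives every inequality without a dagger.

In a daggered inequality, the variance of user $i$ is lowered only when all summands of receiver $j$ are D terms. For each such $i$, repeat the proof of Theorem 1 with $O_j=(\mathbf Y_j,\mathbf Y_R)$, and append to $\mathbf B_i$ the observation $g_i\mathbf X_i+\tilde{\mathbf Z}_i'$ with new standard Gaussian noise. At receiver $j$, the second term on the right of (5) then equals $nT_i$ when $i\in A$, and the D term of (6) remains valid. At receiver $i$, the linear estimate of $\mathbf X_i$ from $\mathbf B_i$ now leaves a residual of power at most $1/(1+h_{ij}^2+g_i^2)$. The same sums give the daggered inequalities.
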